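\documentclass[11pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}{\mathbf}

\begin{document}

\title{Optimal Rearrangement of Frequency Spacings in Interferometry Ranging: A Short Proof by Midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the approximate error analysis of multi-frequency interferometry (MFI) by Wei and Qi, the mean squared ranging error at moderate signal-to-noise ratio is inversely proportional to the variance of the measurement frequencies. Their main design theorem determines the order of a given list of positive spacings that maximizes this variance: the spacings are placed from the two ends inward, alternately and in increasing size. We give a short, self-contained proof. When the frequencies are paired from the outside in, interchanging two opposite spacings preserves the width of every pair and changes the sign of one step in the sequence of midpoints. The triangle inequality then forces the midpoints of an optimal pattern to be monotone, and two such pairings determine the order. The proof holds for any number of positive spacings, repeated values included, and gives uniqueness up to reversal. The underlying theorem on partial sums and the variance-maximizing pattern on a frequency grid follow in a few lines each.
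\end{abstract}

\begin{IEEEkeywords}
Multi-frequency interferometry (MFI), frequency pattern, optimal rearrangement, variance of partial sums, polarization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{ulti-frequency} interferometry (MFI) recovers a distance from phases observed on several carriers, and is used for instance to locate wireless sensor nodes \cite{Maroti}. Wei and Qi \cite{WQ} judge a set of carriers by its unambiguous range, its outlier probability and its mean squared error (MSE). Their design answers two questions in turn.
\begin{itemize}
\item Which spacings should separate adjacent frequencies?
\item In which order should these spacings be laid out?
\end{itemize}
The first is answered with the range and the outliers in view. The second is settled by their optimal rearrangement theorem \cite[Theorem~3]{WQ}, which is the subject of this paper.

\subsection{Related work}

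In \cite{WQ}, the theorem is reduced by a matrix computation to a statement on the variance of the partial sums of distinct positive numbers. That statement is quoted from Wei, Qi, Chen, Liu and Yuan \cite{WQCLY}, whose proof is the only earlier one we know and the closest work to ours. It starts from a formula for the change in variance under one interchange. It then locates the smallest elements and shows that an optimal sequence is unimodal. Its main part treats two families of simultaneous interchanges, the sum-`$n+2$' and sum-`$n+1$' transforms. For each family, the successive changes in variance are expanded and added, and the terms of unfavorable sign are cancelled in a double sum.

These transforms are instances of polarization, or two-point rearrangement, a standard tool for rearrangement inequalities \cite{BH}. The matrix of the present problem is a multiple of the Green's function of a path. In the continuous analogue, polarization is carried out through pointwise inequalities for the Green's function; see \cite{Pap}. The alternating order itself is classical \cite[Ch.~X]{HLP}.

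The opposite problem, minimizing the variance of partial sums, is the completion time variance problem of scheduling. Its invariance under reversal goes back to \cite{MM}. Its optimal sequences are V-shaped \cite{EC}, and it is NP-hard \cite{Kubiak}.

\subsection{Our work}

We take from \cite{WQCLY} the two families of interchanges, up to a reflection, and the idea of interleaving the two resulting lists of inequalities. Our contribution is the reason why these interchanges help. We split the variance into a part due to the widths of nested pairs of frequencies and a part due to their midpoints. This is the usual decomposition into within-group and between-group sums of squares. The interchanges fix the first part and act on the second by changing signs, so the triangle inequality settles both families at once.

No increment of the variance and no matrix entry has to be computed. Unimodality and the positions of the smallest elements are not needed beforehand. The whole argument consists of Lemma~\ref{lem:mid} and one chain of inequalities, and it uses no result from the cited papers.

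Theorem~\ref{thm:main} proves \cite[Theorem~3]{WQ} for arbitrary positive spacings and identifies all the maximizers, also when spacings are repeated. Corollary~\ref{cor:sums} recovers the theorem of \cite{WQCLY}, and Theorem~\ref{thm:band} recovers \cite[Theorem~4]{WQ}. These are exact statements about the design criterion of \cite{WQ}. We do not revisit the approximations that lead to this criterion, or the results on the unambiguous range.

Notation: Vectors and matrices are set in bold. $\vec I$ is the identity matrix and $\vec u$ the all-one vector, both of size $N-1$. The $p$th unit vector is $\vec e_p$. The reversal of $[x_1,\dots,x_{N-1}]$ is $[x_{N-1},\dots,x_1]$.

\section{Problem Formulation}

\subsection{System model}

Let $f_1<\dots<f_N$, $N\ge2$, be the measurement frequencies, with mean $\bar f$ and spacings
\[
\vec x=[x_1,\dots,x_{N-1}]^T,\qquad x_k=f_{k+1}-f_k>0 .
\]
For a range $q_0$ and propagation speed $c$, the $k$th observation is $2\pi f_kq_0/c$ plus noise, taken modulo $2\pi$. The noise terms are independent and Gaussian with mean zero and variance $\sigma_\theta^2$.

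\subsection{MSE}

Suppose that $f_1$ is much larger than the bandwidth and that no outlier occurs. The perturbation analysis of \cite{WQ} then approximates the MSE of the least-squares estimate at moderate signal-to-noise ratio by
\begin{equation}\label{eq:mmse}
\frac{c^2\sigma_\theta^2}{4\pi^2V(\vec x)},\qquad
V(\vec x)=\vec x^T\vec\Gamma^T\Big(\vec I-\frac{\vec u\vec u^T}{N}\Big)\vec\Gamma\vec x ,
\end{equation}
where $\vec\Gamma$ has ones on and below the diagonal and zeros above it. The design problem is to maximize $V$.

Since the entries of $\vec\Gamma\vec x$ are $f_2-f_1,\dots,f_N-f_1$, we have
\begin{align}
V(\vec x)&=\sum_{k=1}^N(f_k-f_1)^2-\frac1N\Big(\sum_{k=1}^N(f_k-f_1)\Big)^2\notag\\
&=\sum_{k=1}^N(f_k-\bar f)^2=\frac1N\sum_{i<j}(f_j-f_i)^2 .\label{eq:V}
\end{align}
Thus $V$ is $N$ times the variance of the frequencies. The last expression shows that $V$ is unchanged by reversal and is strictly increasing in each positive spacing.

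\section{Frequency Design}

\subsection{Optimal order of given spacings}

\begin{lemma}\label{lem:mid}
Suppose that $\vec x$ has positive entries and maximizes $V$ among all permutations of these entries. Then
\begin{enumerate}
\item the differences $x_k-x_{N-k}$, $1\le k<N/2$, are all nonnegative or all nonpositive;
\item $x_k\ge x_{N+1-k}$ for $2\le k<(N+1)/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix $r\in\{1,2\}$ and pair $f_r,\dots,f_N$ from the outside in. That is, put $k'=N+r-k$ for $r\le k\le N$, and put $1'=1$ if $r=2$. Write $f_k=m_k+w_k$, with midpoints and signed half-widths
\[
m_k=\frac{f_k+f_{k'}}2,\qquad w_k=\frac{f_k-f_{k'}}2 .
\]
As $m_{k'}=m_k$ and $w_{k'}=-w_k$, we have $\sum_k w_k=\sum_k m_kw_k=0$. Hence (\ref{eq:V}) becomes
\begin{equation}\label{eq:split}
V(\vec x)=\sum_{k=1}^Nw_k^2+\frac1N\sum_{1\le i<j\le N}(m_j-m_i)^2 .
\end{equation}
Because $m_{k'}=m_k$, the midpoints are determined by $m_1,\dots,m_h$, where $h=\lfloor(N+r)/2\rfloor$. The steps of this sequence are
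\begin{equation}\label{eq:step}
m_{k+1}-m_k=\frac{x_k-x_{k'-1}}2,\qquad r\le k<h,
\end{equation}
preceded, if $r=2$, by the positive step $m_2-m_1=(f_2+f_N)/2-f_1$.

For $r\le k<h$, interchanging $x_k$ and $x_{k'-1}$ with $f_1$ fixed shifts $f_{k+1},\dots,f_{k'-1}$ by $x_{k'-1}-x_k$ and moves no other frequency. This block is closed under the pairing. So every $w_i$ is preserved, the $k$th step changes sign, and the other steps are unchanged.

Suppose that steps of both signs occur, and use these interchanges to make every negative step positive. Each distance $|m_j-m_i|$, $i<j\le h$, then becomes the sum of the absolute values of the steps between $i$ and $j$. By the triangle inequality no distance decreases, and $|m_h-m_1|$ strictly increases. By (\ref{eq:split}), $V$ strictly increases, a contradiction.

Hence no two steps have opposite signs. For $r=1$, this is assertion 1). For $r=2$, the first step is positive, so all the steps (\ref{eq:step}) are nonnegative, which is assertion 2).
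\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $0<a_1\le a_2\le\dots\le a_{N-1}$. The arrangements of these spacings that maximize $V$ are exactly
\begin{equation}\label{eq:opt}
\vec x^{\ast}=[a_1,a_3,a_5,\dots,a_6,a_4,a_2]^T
\end{equation}
and its reversal. Here the odd indices appear in increasing order, followed by the even indices in decreasing order.
\end{theorem}

\begin{IEEEproof}
There are finitely many arrangements, so a maximizer $\vec x$ exists. Take any one. Its reversal is also a maximizer, so by Lemma~\ref{lem:mid}, 1), we may assume that $x_k\le x_{N-k}$ for all $k<N/2$. Interleaving these inequalities with those of Lemma~\ref{lem:mid}, 2), gives
\[
x_1\le x_{N-1}\le x_2\le x_{N-2}\le x_3\le\cdots ,
\]
where the chain passes once through each position. Its terms are therefore $a_1,a_2,a_3,\dots$, and $\vec x=\vec x^{\ast}$. So every maximizer is $\vec x^{\ast}$ or its reversal, and these two have the same value of $V$.
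\end{IEEEproof}

Remark: The middle of (\ref{eq:opt}) reads $a_{N-1},a_{N-2}$ for even $N\ge4$ and $a_{N-2},a_{N-1}$ for odd $N$. These are the two cases of the min-error permutation of \cite{WQ}.

The statement from which \cite{WQ} derives this theorem now follows from it.

\begin{corollary}\label{cor:sums}
Let $N\ge2$ and $0<b_1<\dots<b_N$. The permutations $[g_1,\dots,g_N]$ of these numbers that maximize the variance of the partial sums $g_1+\dots+g_k$, $1\le k\le N$, are exactly
\[
[b_1,b_2,b_4,\dots,b_5,b_3]\quad\text{and}\quad[b_1,b_3,b_5,\dots,b_4,b_2].
\]
\end{corollary}

\begin{IEEEproof}
By (\ref{eq:V}), the variance equals $V([g_2,\dots,g_N]^T)/N$. If $g_1\ne b_1$, interchanging $g_1$ and $b_1$ enlarges one spacing and so increases $V$. Hence $g_1=b_1$ at a maximum, and Theorem~\ref{thm:main} applies to $b_2,\dots,b_N$.
\end{IEEEproof}

\subsection{Optimal spacings in a given band}

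Now let the values of the spacings be free as well. The system has bandwidth $B$ and frequency resolution $\delta$.

\begin{theorem}\label{thm:band}
Let $N\ge2$ and $M=\lfloor B/\delta\rfloor\ge N-1$. Among all vectors of $N-1$ positive integer multiples of $\delta$ with sum at most $B$, the maximizers of $V$ are exactly
\[
\delta\,[1,\dots,1,\,M+2-N,\,1,\dots,1]^T,
\]
with the entry $M+2-N$ in position $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$.
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Remark: The statement in \cite[Theorem~4]{WQ} also assumes that $q_0\in[-c/(2B),c/(2B)]$. That assumption excludes ambiguous estimates, so that (\ref{eq:mmse}) is the relevant criterion. It plays no part in maximizing $V$.

\section{Numerical Example}

Table~\ref{tab:ex} illustrates the proof for $N=6$ and the prime spacings $2,3,5,7,11$, with the origin placed at $f_1$. The increasing order has $V=561\frac13$. In each row the negative steps of the midpoints are made positive, as in Lemma~\ref{lem:mid}. The pattern is reversed between the second and third rows. The last row ends with the arrangement (\ref{eq:opt}).

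\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Making the midpoints monotone}
\label{tab:ex}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Spacings & $r$ & $m_1,\dots,m_h$ & New midpoints & New spacings & New $V$\\
\hline
$2,3,5,7,11$ & 2 & $0,15,11,10$ & $0,15,19,20$ & $2,11,7,5,3$ & $691\frac13$\\
$2,11,7,5,3$ & 1 & $14,13.5,16.5$ & $14,14.5,17.5$ & $3,11,7,5,2$ & $695\frac13$\\
$2,5,7,11,3$ & 2 & $0,15,16,14$ & $0,15,16,18$ & $2,5,11,7,3$ & $719\frac13$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}

For the variance criterion (\ref{eq:mmse}) and positive spacings, we have shown the following.
\begin{itemize}
\item In an optimal order, the midpoints of nested pairs of frequencies are monotone, whether the pairing begins at $f_1$ or at $f_2$.
\item These two conditions determine the order up to reversal, even when some spacings coincide.
\item The theorem on partial sums and the band-edge design are short consequences.
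\end{itemize}

The argument also indicates why minimization behaves differently. The largest spread obtainable by choosing the signs of given steps comes from making all signs agree. A small spread requires the steps to cancel, and the best signs then depend on their sizes.

\appendix[Proof of Theorem \ref{thm:band}]

By scaling, take $\delta=1$, and put $L=M+1-N$. If $L=0$, only $\vec u$ is feasible. Let $L>0$. Since $V$ is strictly increasing in each spacing, a maximizer satisfies $\sum_px_p=M$. It is therefore a convex combination of the feasible vectors $\vec u+L\vec e_p$:
\[
\vec x=\sum_{p=1}^{N-1}\frac{x_p-1}{L}\,(\vec u+L\vec e_p).
\]
By (\ref{eq:V}), $V$ is a positive definite quadratic form in $\vec x$, and hence strictly convex. So $\vec x$ must be one of the vectors $\vec u+L\vec e_p$. These are the permutations of a single list, and by Theorem~\ref{thm:main} the best ones are exactly those with $p=\lfloor N/2\rfloor$ or $p=\lceil N/2\rceil$. \hfill$\blacksquare$

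\begin{thebibliography}{9}

\bibitem{Maroti}
M.~Mar\'oti \emph{et al.}, ``Radio interferometric geolocation,'' in \emph{Proc. 3rd ACM Int. Conf. Embedded Networked Sensor Systems (SenSys)}, 2005.

\bibitem{WQ}
L.~Wei and W.~Qi, ``Optimization in multi-frequency interferometry ranging: Theory and experiment,'' arXiv:1202.1424, 2012.

\bibitem{WQCLY}
L.~Wei, W.~Qi, D.~Chen, P.~Liu, and E.~Yuan, ``Optimal sequencing of a set of positive numbers with the variance of the sequence's partial sums maximized,'' arXiv:1202.2410, 2012.

\bibitem{BH}
A.~Burchard and H.~Hajaiej, ``Rearrangement inequalities for functionals with monotone integrands,'' arXiv:math/0506336, 2005.

\bibitem{Pap}
C.~Papadimitriou, ``Symmetrization of measures and the one-dimensional Poisson equation with Dirichlet boundary conditions,'' arXiv:2506.13311, 2025.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

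\bibitem{MM}
A.~G. Merten and M.~E. Muller, ``Variance minimization in single machine sequencing problems,'' \emph{Manag. Sci.}, vol.~18, no.~9, pp.~518--528, 1972.

\bibitem{EC}
S.~Eilon and I.~G. Chowdhury, ``Minimising waiting time variance in the single machine problem,'' \emph{Manag. Sci.}, vol.~23, no.~6, pp.~567--575, 1977.

\bibitem{Kubiak}
W.~Kubiak, ``Completion time variance minimization on a single machine is difficult,'' \emph{Oper. Res. Lett.}, vol.~14, no.~1, pp.~49--59, 1993.

\end{thebibliography}

\end{document}
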